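\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\title{Dimension-Free Adaptation to Unknown Signal Allocation\\ in Paired Mean Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The best invariant test of a high-dimensional mean depends on how the
signal is allocated among the coordinates. We study how many additional
observations compensate for not knowing that allocation. The model is
Gaussian with unknown diagonal covariance, and the benchmark is an oracle
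that has $N\ge2$ observations and knows the unordered list of absolute
standardized effects. With $N$ observations, the minimax power loss at
level $\alpha$ tends to $1-\alpha$ as the dimension grows. This remains
true if the adaptive test has its signal multiplied by any fixed constant.
With $N+1$ observations, a single test has type II error at most $1+o(1)$
times that of the oracle as $\alpha\to0$, uniformly over all dimensions and
all signals. A vanishing fraction of additional observations makes the
comparison uniform in $N$ as well. At a fixed level, adaptation costs a
level adjustment that does not depend on the dimension. The statistic is a
permanent that bounds all invariant tests simultaneously, and its null mean
is bounded by an inverse Fredholm determinant. With known covariance, the
construction applies to any compact orthogonal group. The optimal
dependence of the cost on $\alpha$ is not determined.
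\end{abstract}

\section{Introduction}

In the leukemia data of \citet{golub}, as reanalysed by \citet{wang},
eleven paired differences are used to test a gene set containing 156
probes. A difference between the groups may be confined to one probe,
shared by a dozen, or spread thinly over the set. Each allocation has its
own most powerful invariant test. \citet{wang} derives these benchmarks for
one active coordinate and for a specified mixture of sparse and diffuse
signal. At each of the three allocations simulated for that mixture, the
calibrated menus examined lose more than ten percentage points of power.
Efficient adaptation to an unknown allocation is left open there.

We measure the cost of adaptation in observations, in the spirit of
\citet{hodges}. An oracle has $N$ observations and is told the size of
every effect, but not its sign or location. The statistician has $N+k$
observations and is told none of these. How large must $k$ be for one test
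to keep up with the oracle at every signal? Must it grow with the
dimension $p$?

Existing methods adapt within a list of statistics or a family of signals.
Sum statistics \citep{chen} and maximum statistics \citep{cai} favour
diffuse and sparse signals, respectively. Statistics can be combined by
power enhancement \citep{fan}, over a finite list of exponents \citep{xu},
or over all exponents \citep{kock}. The resulting guarantees refer to the
combined components. Higher criticism attains the detection boundary for
large families of sparse mixtures \citep{donoho,caiwu}, and
\citet{delaigle} study it with Student statistics as the sample size grows.
A detection boundary is a limit in $p$ and does not compare finite-sample
rejection probabilities. \citet{abdalla} bound the detection radius for a
general but specified set of directions. Where adaptation has been examined
on a finer scale, it typically carries an unbounded penalty
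\citep{spokoiny,ingster}.

Comparison with an oracle that knows the parameters up to their order goes
back to compound decision theory \citep{robbins}. For discrete data, one
can compete with every test by counting the values of a sufficient
statistic. This is done with types by \citet{hoeffding} and with profiles
by \citet{ach11,ach17}. The penalty in these arguments grows with the
amount of data, and there is no finite count for continuous observations.

Our main result is a finite-sample comparison with the oracle that does not
involve the dimension or restrict the signal
(Theorem~\ref{thm:main}). Together with a lower bound
(Theorem~\ref{thm:lower}), it shows that for fixed $N$ one additional
observation is necessary and sufficient for uniform adaptation at small
levels. No fixed increase of the signal can replace that observation. As
$N$ varies, the required level adjustment stays bounded precisely when
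$k/N$ stays bounded away from zero.

The construction has two steps. Randomly degrading the larger sample
produces a sample on which the oracle can be run. After this smoothing, all
permutation-invariant tests are bounded by one statistic, whose null mean
stays bounded as $p$ grows. That statistic is a permanent, of the kind
occurring in boson point processes \citep{macchi,mccullagh}. The closest
antecedent of its analysis is \citet{han}, who use permanents, Wick's
formula and spectral bounds to compare permutation mixtures with product
measures. Here the permanent is evaluated at the data and serves as the
test statistic. We also need its higher moments and a smoothing kernel that
works with unknown variances and only one spare observation.

Section~\ref{sec:model} defines the benchmark.
Section~\ref{sec:cal} constructs and calibrates the test.
Section~\ref{sec:power} gives the power comparisons, and
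Section~\ref{sec:disc} discusses their scope. All proofs are in the
appendices. The letters $C$ and $c$ denote positive absolute constants.

\section{Model and invariant benchmark}
\label{sec:model}

We use the paired diagonal experiment of \citet{wang}. The differences
$\bm Z_i\sim N_p(\bm\delta,\bm\Sigma)$ are independent, $\bm\Sigma$ is an
unknown positive diagonal matrix, and $H_0:\bm\delta=\bm0$. Write
$d_j=\delta_j/\Sigma_{jj}^{1/2}$ for the standardized effects. Structural
information is represented by a fixed partition $J_1,\ldots,J_g$ of the
coordinates. Thus $g=1$ means no information, and $g=2$ corresponds to one
supplied variable set.

From $m\ge2$ observations, form
\begin{equation}\label{eq:X}
 X_j^{(m)}=\frac{\sqrt m\,|\overline Z_j|}
 {\{\sum_{i=1}^m(Z_{ij}-\overline Z_j)^2\}^{1/2}},\qquad j=1,\ldots,p.
\end{equation}
These rescaled absolute $t$ statistics are independent. Denote their null
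law by $\nu_m$. At noncentrality $a=\sqrt m\,|d_j|$, the density with
respect to $\nu_m$ is the usual Poisson mixture
\begin{equation}\label{eq:ell}
 \ell_{m,a}(y)=\E\left[\frac{(m/2)_M}{(1/2)_M}
 \left(\frac{y^2}{1+y^2}\right)^{M}\right],\qquad
 M\sim\operatorname{Poisson}(a^2/2),
\end{equation}
where $(b)_M$ is the rising factorial. It is nondecreasing in $y\ge0$.

Call a possibly randomized test \emph{symmetric} if it is unchanged when
any coordinate is multiplied by a nonzero constant and when coordinates are
permuted within blocks. Let $\beta_N(\bm d;\alpha)$ be the largest power at
$\bm d$ among symmetric level-$\alpha$ tests based on $N$ observations. The
maximizing test may depend on $\bm d$.

The normalized residual vectors have a parameter-free law and are
independent of the $t$ statistics. A scale-invariant test can therefore be
replaced by a function of the $t$ statistics with the same power, and a
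symmetric test by a function of \eqref{eq:X}. The power of a symmetric test
is constant on each orbit of signals. By the Neyman--Pearson lemma,
$\beta_N(\bm d;\alpha)$ is attained by the upper-tail test of
\begin{equation}\label{eq:LR}
 \operatorname*{average}_{\sigma}\ \prod_{j=1}^p
 \ell_{N,\sqrt N|d_{\sigma(j)}|}\bigl(X_j^{(N)}\bigr),
\end{equation}
where $\sigma$ ranges over within-block permutations. We call this the
oracle test. It is nondecreasing in each $X_j^{(N)}$.

For $g=2$, the ideal sparse and mixed benchmarks of \citet{wang} are
particular values of $\beta_N$. The quadratic, maximum and leave-pair-out
rules in that paired experiment, and menus formed from them, are symmetric.
Their powers are at most $\beta_N$ at every signal.

\section{Finite-sample calibration}
\label{sec:cal}

\subsection{One statistic that bounds all invariant tests}

The first result does not use normality. Let $K$ be a Markov kernel that
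carries a probability measure $\mu$ to a probability measure $\nu$, both on
standard Borel spaces. Suppose that $K(x,\cdot)$ has a density
$w(x,\cdot)\in L^2(\nu)$ for every $x$. Define
\begin{equation}\label{eq:B}
 \mathcal K(x,x')=\int w(x,y)w(x',y)\,\nu(dy),\qquad
 B_p(\bm x)=\frac1{p!}\sum_{\sigma\in S_p}\prod_{j=1}^p
 \mathcal K(x_j,x_{\sigma(j)}).
\end{equation}
Put $\kappa(x)=\mathcal K(x,x)$ and assume $\int\kappa\,d\mu<\infty$. Then
$K:L^2(\nu)\to L^2(\mu)$ is a Hilbert--Schmidt operator. Let
$s_1\ge s_2\ge\cdots$ be its singular values on the functions of mean zero.
For a function $\psi$ of $p$ variables, write $K\psi(\bm x)$ for its
expectation when $K$ is applied independently to each $x_j$.

\begin{theorem}[A dimension-free permanent bound]
\label{thm:perm}
The following statements hold for every $p\ge1$.
\begin{enumerate}
\item[(a)] If $\psi$ is permutation invariant, $0\le\psi\le1$ and
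$\int\psi\,d\nu^p\le\alpha$, then
$K\psi(\bm x)\le\{\alpha B_p(\bm x)\}^{1/2}$ for every $\bm x$.
\item[(b)] If $s_1<1$, then
$\int B_p\,d\mu^p\le\prod_{m\ge1}(1-s_m^2)^{-1}<\infty$.
\item[(c)] Suppose $s_1^2\le1-\gamma$ and
$\|\kappa\|_{L^{1+\eta}(\mu)}\le A$, with $0<\gamma\le1/2$ and
$0<\eta\le1$. There is a $q>1$, depending only on $\gamma,\eta,A$, such that
\[
 \|B_p\|_{L^q(\mu^p)}\le(2/\gamma)^{2A},\qquad
 1-\frac1q\ge\frac{\gamma\eta}{16A}.
\]
\end{enumerate}
\end{theorem}

The quantity $B_p(\bm x)-1$ is the chi-square divergence from $\nu^p$ of
the law obtained by smoothing $\bm x$ and randomly relabelling it. Without
relabelling, the null mean in (b) would be $(\int\kappa\,d\mu)^p$.

\subsection{A smoothing kernel for studentized coordinates}

Fix $N\ge2$ and $1\le k\le N$, and put
\[
 n=N+k,\qquad r=N-1,\qquad \eps=k/n,\qquad
 \omega=\tfrac12\arcsin\sqrt\eps.
\]
Because the variances are unknown, noise of the correct scale cannot be
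added directly to the sample mean. We instead rotate the mean slightly
towards one residual direction. Generate independent $V\sim\chi_r^2$,
$\zeta\sim N(0,1)$, $W\sim\chi_{k-1}^2$ and
$\varphi\sim\operatorname{Unif}[\omega,2\omega]$, with $W=0$ when $k=1$. Set
\[
 \lambda=\left(\frac{V+\zeta^2+W}{V+\zeta^2}\right)^{1/2},\qquad
 \sinh T=\zeta/\sqrt V.
\]
For $x\ge0$, let $K(x,\cdot)$ be the law of
\begin{equation}\label{eq:kernel}
 |x\lambda\cos\varphi\cosh T+\sin\varphi\sinh T|.
\end{equation}

\begin{proposition}[Properties of the rotation kernel]
\label{prop:kernel}
The kernel \eqref{eq:kernel} carries $\mu=\nu_n$ to $\nu=\nu_N$. For every
$d_j$, its output from $X_j^{(n)}$ is stochastically at least
$X_j^{(N)}$. It has densities in $L^2(\nu)$, and
\begin{equation}\label{eq:kbounds}
 s_1^2\le1-\eps/4,\qquad
 \|\kappa\|_{L^{1+c\eps^2}(\mu)}\le C/\eps.
\end{equation}
\end{proposition}

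The fixed angle $2\omega$ would reproduce the $N$-observation experiment
exactly. For $k=1$, however, its transition density has an inverse
square-root singularity when $x$ is large. Randomizing the angle removes
this obstruction and, by monotonicity, can only increase the oracle's power.

\subsection{Implementation and interpretation}

With the kernel \eqref{eq:kernel}, compute
\begin{equation}\label{eq:stat}
 B=\prod_{i=1}^g B_{|J_i|}\bigl((X_j^{(n)})_{j\in J_i}\bigr).
\end{equation}
Its null law depends only on $N$, $k$ and the block sizes. Let $b_\alpha$
be the smallest $b$ with $\Pr_0(B>b)\le\alpha$. Reject when $B>b_\alpha$,
and write $\pi_n(\bm d;\alpha)$ for the power. The test is symmetric, has
level $\alpha$ for every diagonal $\bm\Sigma$, and takes no sparsity,
amplitude or allocation as input.

Alternatively, simulate $L$ independent null values $B^{(i)}$. Rejecting
when $1+\#\{i:B^{(i)}\ge B\}\le j$ gives level at most $j/(L+1)$ by
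exchangeability. The permanents in \eqref{eq:stat} have nonnegative
entries. Once those entries have been evaluated, the polynomial-time
approximation scheme of \citet{jsv} applies.

\section{Power and efficiency}
\label{sec:power}

\subsection{A comparison with every allocation-informed test}

\begin{theorem}[Dimension-free adaptation]
\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let
$N\ge2$, $1\le k\le N$, $\eps=k/(N+k)$ and $\alpha,\alpha'\in(0,1)$. For
every $p$, every partition into $g$ blocks and every
$\bm d\in\mathbb R^p$,
\begin{equation}\label{eq:main}
 (1-\Delta)\{1-\pi_{N+k}(\bm d;\alpha)\}\le1-\beta_N(\bm d;\alpha'),
 \qquad
 \Delta^2=\frac{\alpha'}{\alpha}\,\eps^{-Cg/\eps}\,\alpha^{c\eps^4}.
\end{equation}
In particular,
$\pi_{N+k}(\bm d;\alpha)\ge\beta_N(\bm d;\alpha')-\Delta$.
\end{theorem}

The comparison is multiplicative, so it remains informative when the
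oracle's type II error is very small. It has the following consequences.

\begin{corollary}[Level, observation and reference budgets]
\label{cor:main}
The following statements hold for all $p$ and $\bm d$.
\begin{enumerate}
\item[(a)] For every $\alpha$, with $\mathsf M=4\eps^{-Cg/\eps}$,
\[
 1-\pi_{N+k}(\bm d;\alpha)\le2\{1-\beta_N(\bm d;\alpha/\mathsf M)\}.
\]
\item[(b)] For fixed $N$ and $g$, as $\alpha\to0$,
\[
 1-\pi_{N+1}(\bm d;\alpha)\le\{1+o(1)\}\{1-\beta_N(\bm d;\alpha)\},
\]
where the $o(1)$ term does not depend on $p$ or $\bm d$.
\item[(c)] If $N+1$ in (b) is replaced by
$N+\lceil N\{\log(1/\alpha)\}^{-1/6}\rceil$, the $o(1)$ term does not
depend on $N$ either.
\item[(d)] If $\alpha=j/(L+1)$, the finite-reference test has power at
least $\beta_N(\bm d;\alpha)-\sqrt2\,\Delta-e^{-j/6}$, with $\Delta$
evaluated at $\alpha'=\alpha$.
\end{enumerate}
\end{corollary}

A Bonferroni comparison for a finite menu divides the level by the number
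of candidates. Part (a) says that the class of all symmetric tests can be
treated like a menu of size $\mathsf M$, in every dimension. In particular,
fix $N$ and $g$, and suppose that some symmetric tests with $N$
observations have both errors tending to zero along a sequence of
dimensions and signals. Then $\pi_{N+1}\to1$ along that sequence at every
fixed level.

\subsection{Why additional observations are needed}

Take $g=1$. For $\tau\ge1$, define the limiting minimax loss
\begin{equation}\label{eq:regret}
 \mathcal R(N,k,\tau)=\liminf_{p\to\infty}\ \inf_\psi\
 \sup_{\bm d\in\mathbb R^p}
 \{\beta_N(\bm d;\alpha')-\E_{\tau\bm d}\psi\}.
\end{equation}
Here $\psi$ ranges over level-$\alpha$ tests that use $N+k$ observations
and are invariant under positive coordinate rescaling. These tests receive
a signal $\tau$ times stronger than the oracle's. The constant test gives
$\mathcal R\le1-\alpha$.

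\begin{theorem}[A limitation at nearly equal budgets]
\label{thm:lower}
Fix any $\alpha,\alpha'\in(0,1)$.
\begin{enumerate}
\item[(a)] $\mathcal R(N,0,\tau)=1-\alpha$ for every $N\ge2$ and every
$\tau\ge1$.
\item[(b)] If $N\to\infty$ and $k/N\to0$, then
$\mathcal R(N,k,1)\to1-\alpha$.
\end{enumerate}
\end{theorem}

At equal budgets, no test improves on ignoring the data under this
criterion. A dimension-free comparison of the form in
Corollary~\ref{cor:main}(a) therefore exists if and only if $k\ge1$. Along
a sequence of designs, its adjustment can be kept bounded if and only if
$\liminf k/N>0$. When $k>N$, the excess observations can be discarded.

\subsection{Known shape and other invariant experiments}

Suppose now that $\bm Z_i\sim N_p(\bm d,\bm I_p)$, and let $G$ be a closed
subgroup of the orthogonal group. Write $\beta_N^G(\bm d;\alpha)$ for the
largest power among $G$-invariant level-$\alpha$ tests with $N$
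observations. Let $m_j$ be the dimension of the space of $G$-invariant
homogeneous polynomials of degree $j$. The cost of adaptation is bounded
in terms of the Molien series $\mathcal Z_G(t)=\sum_{j\ge0}m_jt^j$. We
write $\mathsf p(j)$ for the number of partitions of $j$, and
$\mathcal P(t)=\sum_j\mathsf p(j)t^j=\prod_{m\ge1}(1-t^m)^{-1}$.

\begin{theorem}[Adaptation to an unknown orbit]
\label{thm:group}
Let $n>N$.
\begin{enumerate}
\item[(a)] There is a level-$\alpha$ test with $n$ observations whose
power satisfies
\[
 (1-\Delta)\{1-\pi(\bm d)\}\le1-\beta_N^G(\bm d;\alpha),\qquad
 \Delta^2=\alpha^{1-1/q}\mathcal Z_G\{(2q-1)N/n\},
\]
for every $\bm d$ and every $q\ge1$ with $(2q-1)N<n$.
\item[(b)] For each $\beta_0\in(0,1)$ there is an $\alpha_0>0$, depending
only on $\beta_0$, with the following property. Suppose that
$m_j\le\mathsf p(j)$ for all $j$, that $\alpha\le\alpha_0$, and that
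\[
 n\ge N\left\{1+\frac4{\sqrt{\log(1/\alpha)}}\right\}.
\]
Then a single level-$\alpha$ test with $n$ observations has
$\pi(\bm d)\ge\beta_N^G(\bm d;\alpha)$ at every $\bm d$ for which
$\beta_N^G(\bm d;\alpha)\ge\beta_0$.
\end{enumerate}
\end{theorem}

Part (b) has no error term. Its condition on $G$ holds for coordinate
permutations, with or without sign changes. It also holds for orthogonal
conjugation of symmetric matrices and for two-sided orthogonal
transformations of rectangular matrices. In each case the invariants are
generated by power sums, at most one in each degree. In the matrix examples,
the oracle knows the entire spectrum of the signal.

The same comparison applies to categorical observations.

\begin{proposition}[A multinomial counterpart]
\label{prop:mult}
Consider testing uniformity on $p$ categories, and let $n>N$. There is a
level-$\alpha$ test with $n$ draws whose type II error, at every
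distribution, is at most twice that of any label-invariant test with $N$
draws and level $\alpha/\{4\mathcal P(N/n)\}$.
\end{proposition}

For a fixed ratio $N/n$, this adjustment is constant, whereas counting
profiles gives a factor exponential in $\sqrt N$. \citet{blanc} obtain a
polylogarithmic competitive ratio for a sequential version of this problem.
The proposition concerns a fixed budget.

\section{Discussion}
\label{sec:disc}

Comparisons at exactly equal sample sizes can give a misleading picture of
the cost of adaptation. In the paired diagonal experiment, the worst-case
loss at equal budgets is as large as it can be. One further observation
reduces the cost to a level adjustment that is the same in every dimension,
and makes the loss vanish uniformly at small levels. The result covers
sparse, diffuse and mixed allocations, including those with arbitrarily
many distinct effect sizes.

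The constants in Theorem~\ref{thm:main} are conservative. The equal-level
bound with $k=1$ is informative only at very small levels, and
Theorem~\ref{thm:lower}(b) shows that some dependence of those levels on
$N$ is unavoidable. The theorem does not certify a small loss at level
$0.05$ in the leukemia design. We also do not claim that the exponent $1/6$
in Corollary~\ref{cor:main}, or the exponent $1/2$ in
Theorem~\ref{thm:group}, is optimal.

The paired benchmark treats signs as unknown, so it does not bound a test
that exploits a common sign. Its calibration requires independent Gaussian
coordinates. Extending the comparison to unknown correlation, and finding a
simpler statistic with the same guarantee, are natural next questions.

\appendix

\section{Proof of the permanent bound}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
\emph{Step 1: symmetrize the transition density.}
Put
\[
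 \overline w_{\bm x}(\bm y)=\frac1{p!}\sum_{\sigma\in S_p}
 \prod_{j=1}^p w(x_{\sigma(j)},y_j).
\]
Expanding the square gives
$\int\overline w_{\bm x}^{\,2}\,d\nu^p=B_p(\bm x)$. For invariant $\psi$,
we have $K\psi(\bm x)=\int\psi\,\overline w_{\bm x}\,d\nu^p$. Since
$\int\psi^2\,d\nu^p\le\alpha$, Cauchy--Schwarz proves (a).

\emph{Step 2: represent the permanent as a Gaussian moment.}
The operator $K$ preserves constants and means. Let $(e_m)$ be an
orthonormal basis of eigenvectors of $K^*K$ in the mean-zero subspace of
$L^2(\nu)$, and put $u_m=Ke_m$. These functions have mean zero, are
orthogonal in $L^2(\mu)$, and have norms $s_m$. Parseval's identity gives
\[
 \mathcal K(x,x')=1+\sum_mu_m(x)u_m(x'),\qquad
 \sum_ms_m^2=\int\kappa\,d\mu-1.
\]
Truncating the first sum gives nonnegative permanents that converge
pointwise to $p!B_p$. By Fatou's lemma, it suffices to prove (b) and (c)
for finite sums.

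Let $\xi_0,\xi_1,\ldots$ be independent standard complex Gaussian
variables, so that each $|\xi_m|^2$ is exponential with mean one. Set
$F=\sum_{m\ge1}\xi_mu_m$. By Wick's formula, the expected product of the
squared moduli of a circular complex Gaussian vector is the permanent of
its covariance matrix. Thus
\[
 B_p(\bm x)=\frac1{p!}\,\E\prod_{j=1}^p|\xi_0+F(x_j)|^2.
\]
For $q\ge1$, Minkowski's integral inequality now yields
\begin{equation}\label{eq:mink}
 \|B_p\|_q\le\frac1{p!}\,\E\|\xi_0+F\|_{2q}^{2p},
\end{equation}
where the norm on the right is taken under $\mu$.

\emph{Step 3: remove the dimension.}
For a complex constant $a\ne0$ and a mean-zero $F\in L^{2q}(\mu)$, the
standard smoothness inequality is
\begin{equation}\label{eq:smooth}
 \|a+F\|_{2q}^2\le|a|^2+(2q-1)\|F\|_{2q}^2.
\end{equation}
To check it, let $\chi(t)=\int|a+tF|^{2q}\,d\mu>0$. Then $\chi'(0)=0$, and
H\"older's inequality gives
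$\chi''\le2q(2q-1)\chi^{1-1/q}\|F\|_{2q}^2$. Hence
$(\chi^{1/q})''\le2(2q-1)\|F\|_{2q}^2$, and two integrations prove
\eqref{eq:smooth}.

For $b\ge0$,
\[
 \frac1{p!}\,\E(|\xi_0|^2+b)^p=\sum_{i=0}^p\frac{b^i}{i!}\le e^b.
\]
Combining this with \eqref{eq:mink} and \eqref{eq:smooth} gives
\begin{equation}\label{eq:free}
 \|B_p\|_q\le\E\exp\{(2q-1)\|F\|_{2q}^2\}.
\end{equation}
Since $\|F\|_2^2=\sum_ms_m^2|\xi_m|^2$, the case $q=1$ proves (b).

\emph{Step 4: obtain a moment above one.}
As $\kappa\ge1$, we have $A\ge1$. Put $\vartheta=\gamma/(8A)$ and define
$q$ by $1/q=1-\vartheta+\vartheta/(1+\eta)$. Then
\[
 \vartheta\eta/2\le1-1/q\le\vartheta/2,\qquad
 2q-1\le(1-\vartheta)^{-1}.
\]
Write $S=\|F\|_2^2$ and $S'=\|F\|_{2+2\eta}^2$. Interpolation gives
$\|F\|_{2q}^2\le S^{1-\vartheta}(S')^{\vartheta}
\le(1-\vartheta)S+\vartheta S'$. The exponent in \eqref{eq:free} is
therefore at most $S+2\vartheta S'$. With $y_0=1-\gamma/2$, H\"older's
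inequality gives
\begin{equation}\label{eq:holder}
 \|B_p\|_q\le(\E e^{S/y_0})^{y_0}\{\E e^{S'/(2A)}\}^{\gamma/2}.
\end{equation}

For the first factor, $s_m^2/y_0\le(1-\gamma)/y_0\le y_0$. By convexity,
$-\log(1-y)\le(y/y_0)\log(2/\gamma)$ on $[0,y_0]$. Consequently
\[
 y_0\log\E e^{S/y_0}
 \le\frac{\log(2/\gamma)}{y_0}\sum_ms_m^2\le2(A-1)\log(2/\gamma).
\]
For the second, $|F(x)|^2$ is exponential with mean at most $\kappa(x)$.
For integers $j\ge2\ge1+\eta$, Minkowski's integral inequality gives
$\E(S')^j\le j!A^j$. It follows that $\E S'\le\sqrt2A$ and
$\E e^{S'/(2A)}\le3$. Since $3^{\gamma/2}\le(2/\gamma)^2$, substitution in
\eqref{eq:holder} proves (c).
\end{proof}

\section{Proofs for the rotation kernel}

The ratio of a standard normal variable to an independent $\chi_m$
variable has density
\[
 \rho_m(y)=a_m(1+y^2)^{-(m+1)/2},\qquad
 \frac1\pi\le a_m=\frac{\Gamma\{(m+1)/2\}}{\sqrt\pi\,\Gamma(m/2)}
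 \le\sqrt{\frac m{2\pi}}.
\]
Since $k\le2r$, each of $a_r,a_{r+1},a_{r+k}$ is at most $\sqrt r$. We also
use
\begin{equation}\label{eq:angles}
 \frac1{3r}\le\eps\le\frac12,\qquad
 \frac\eps4\le\sin^2\varphi\le\eps,\qquad
 \omega^2\ge\frac\eps4\ge\frac1{12r}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
\emph{Step 1: identify the output law.}
Represent the signed version of $X_j^{(n)}$ as
$X=\xi/(V+\zeta^2+W)^{1/2}$, with an independent
$\xi\sim N(\sqrt n\,d_j,1)$. The length and direction of a standard
Gaussian vector are independent, so $X$, $\lambda$ and $T$ are mutually
independent. Put
\begin{equation}\label{eq:Y}
 Y=X\lambda\cos\varphi\cosh T+\sin\varphi\sinh T
  =\frac{\xi\cos\varphi+\zeta\sin\varphi}{\sqrt V}.
\end{equation}
By symmetry of $T$, the conditional law of $|Y|$ given $X$ is
$K(|X|,\cdot)$. Given $\varphi$, the last numerator is independent of $V$
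and has law $N(\sqrt n\,d_j\cos\varphi,1)$. This proves $\nu_nK=\nu_N$.
Moreover, $\sqrt n\cos\varphi\ge\sqrt N$, and $|N(a,1)|$ is stochastically
increasing in $|a|$. This proves the stochastic comparison. The rest of the
proof is under the null.

\emph{Step 2: bound the largest singular value.}
The argument is a rotation version of the maximal-correlation bound of
\citet{dks}. Fix $\varphi$. Let $\bm z\in\mathbb R^n$ be the standard
Gaussian vector consisting of $\xi$, $\zeta$, the $r$ coordinates defining
$V$, and the $k-1$ coordinates defining $W$. Let $P$ be the orthogonal
projection onto the span of
$\bm e_\xi\cos\varphi+\bm e_\zeta\sin\varphi$ and the $r$ axes defining
$V$. Then $Y$ is a function of $P\bm z$.

Take $H=h(|X|)\in L^2$ with mean zero. Denote its Hermite coefficient
tensors by $H_j$, normalized so that $\|H\|_2^2=\sum_{j\ge1}|H_j|^2$.
Conditioning on $P\bm z$ replaces $H_j$ by $P^{\otimes j}H_j$. Therefore
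\[
 \|\E(H\mid P\bm z)\|_2^2
 =\sum_{j\ge1}\langle H_j,P^{\otimes j}H_j\rangle
 \le\sum_{j\ge1}\langle H_j,(P\otimes I^{\otimes(j-1)})H_j\rangle.
\]
The function $H$ is invariant under every orthogonal matrix $O$ fixing
$\bm e_\xi$. In the last sum we may thus replace $P$ by the Haar average of
$O^\top PO$. Its eigenvalues are
\[
 \cos^2\varphi\le1-\eps/4,\qquad
 \frac{r+\sin^2\varphi}{n-1}\le\frac{r+\eps}{n-1}=1-\eps.
\]
Hence $|\E\{h(|X|)f(|Y|)\}|\le(1-\eps/4)^{1/2}\|h\|_2\|f\|_2$ for each
$\varphi$. Averaging over $\varphi$ proves the first bound in
\eqref{eq:kbounds}.

\emph{Step 3: bound the kernel pointwise.}
Fix a real $x$. On $\mathbb R\times[\omega,2\omega]$, define
\[
 y(t,\varphi)=x\cos\varphi\cosh t+\sin\varphi\sinh t,\qquad
 v(t,\varphi)=\varphi+xt.
\]
The derivative of $y$ along a line of constant $v$ is
\[
 \mathcal J=\partial_ty-x\,\partial_\varphi y
 =(1+x^2)\sin\varphi\cosh t>0.
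\]
Thus $(t,\varphi)\mapsto(y,v)$ is injective, with Jacobian $\mathcal J$.
Extend $f\in L^2(\nu)$ evenly to the line. For any probability density
$m$,
\[
 \iint f(y)^2\rho_r(y)m(v)\mathcal J\,dt\,d\varphi\le\|f\|_2^2.
\]
The density of $(T,\varphi)$ is $a_r\omega^{-1}\cosh^{-r}t$.
Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:cs}
 \bigl[\E|f\{y(T,\varphi)\}|\bigr]^2\le\|f\|_2^2\,
 \E\frac{\{(1+y^2)/\cosh^2T\}^{(r+1)/2}}
        {\omega\,m(v)(1+x^2)\sin\varphi}.
\end{equation}
Direct expansion shows that
\[
 \frac{1+y^2}{\cosh^2t}=(1+x^2)b,\qquad
 b=1-\frac{(\cos\varphi\tanh t-x\sin\varphi)^2}{1+x^2}\in(0,1].
\]
Choose $m$ to be the centred Cauchy density with scale
$\omega(1+x^2)^{1/2}$. Since $v^2\le(1+x^2)(\varphi^2+t^2)$,
\eqref{eq:angles} gives
\[
 \frac1{\omega\,m(v)}\le\pi(1+x^2)^{1/2}(5+12rt^2).
\]
Next, $1-b\ge\eps x^2/\{8(1+x^2)\}-\tanh^2t$, and
$e^{\tanh^2t}\le\cosh^2t$. Hence
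\[
 b^{(r+1)/2}\le e^{-r(1-b)/8}
 \le\exp\left\{-\frac{r\eps x^2}{64(1+x^2)}\right\}\cosh^{r/4}t.
\]
Concavity of $s\mapsto\log\cosh\sqrt s$ implies
$\cosh^r(u/\sqrt r)\ge\cosh u$. Substituting $t=u/\sqrt r$, we obtain
\[
 \E\{(5+12rT^2)\cosh^{r/4}T\}
 \le\int(5+12u^2)\cosh^{-3/4}u\,du<\infty.
\]
The right-hand side of \eqref{eq:cs} is consequently at most
$\|f\|_2^2\,\overline\kappa(x)$, where
\begin{equation}\label{eq:kbar}
 \overline\kappa(x)=C\eps^{-1/2}(1+x^2)^{r/2}
 \exp\left\{-\frac{r\eps x^2}{64(1+x^2)}\right\}.
\end{equation}
Conditioning on $\lambda$ and applying Jensen's inequality gives
$\{K|f|(x)\}^2\le\|f\|_2^2\,\E\overline\kappa(x\lambda)$. This is finite
because $\E\lambda^r<\infty$, as shown in Step 4. By the Riesz
representation theorem, $K(x,\cdot)$ has a density in $L^2(\nu)$, and
$\kappa(x)\le\E\overline\kappa(x\lambda)$.

\emph{Step 4: integrate the pointwise bound.}
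The variable $X_1=X\lambda$ has density $\rho_{r+1}$. We have
$\kappa(|X|)\le\kappa_{\rm in}+\kappa_{\rm out}$, where
\[
 \kappa_{\rm in}=\E[\overline\kappa(X_1)\bm1\{|X_1|\le1\}\mid X],\qquad
 \kappa_{\rm out}=\E[\overline\kappa(X_1)\bm1\{|X_1|>1\}\mid X].
\]
Equation~\eqref{eq:kbar} gives
\begin{equation}\label{eq:product}
 \overline\kappa(x)\rho_{r+1}(x)\le\frac{C\sqrt{r/\eps}}{1+x^2}
 \exp\left\{-\frac{r\eps x^2}{64(1+x^2)}\right\}.
\end{equation}
For $\eta\le\eps/128$, we also have
$\overline\kappa(x)^\eta\le Ce^{r\eps x^2/256}$. Jensen's inequality and
\eqref{eq:product} yield
\begin{equation}\label{eq:in}
 \E\kappa_{\rm in}^{1+\eta}
 \le C\sqrt{r/\eps}\int e^{-r\eps x^2/256}\,dx\le C/\eps.
\end{equation}

For the other term, \eqref{eq:product} gives
\begin{equation}\label{eq:out1}
 \|\kappa_{\rm out}\|_1\le C\sqrt{r/\eps}\,e^{-r\eps/128}
 \le C\eps^{-1}e^{-r\eps/256}.
\end{equation}
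In addition,
$\kappa_{\rm out}\le C\eps^{-1/2}2^{r/2}|X|^r\,\E\lambda^r$. The densities
$\rho_{r+k}$ of $X$ and $\rho_{r+1}$ of $X_1$ give
\[
 \E|X|^{r+k/2}\le C\sqrt r,\qquad
 \E|X_1|^r\le C\sqrt r,\qquad
 \E|X|^r\ge\Pr(1\le|X|\le2)\ge e^{-Cr}.
\]
By independence, $\E\lambda^r=\E|X_1|^r/\E|X|^r\le e^{Cr}$. Thus, for
$q_1=1+k/(2r)$,
\begin{equation}\label{eq:out2}
 \|\kappa_{\rm out}\|_{q_1}\le\eps^{-1}e^{Cr}.
\end{equation}
Interpolate between \eqref{eq:out1} and \eqref{eq:out2}, giving the latter
weight $\vartheta=c\eps$. For a sufficiently small absolute $c$, the
product of the exponential factors is at most one. Hence
$\|\kappa_{\rm out}\|_{q_2}\le C/\eps$, where
\[
 1-\frac1{q_2}=\vartheta\,\frac k{2r+k}\ge\frac{c\eps^2}2.
\]
Together with \eqref{eq:in}, this proves the second bound in
\eqref{eq:kbounds}, after decreasing $c$.
\end{proof}

\section{Proofs for the power comparisons}

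\begin{lemma}[From a pointwise bound to power]
\label{lem:power}
Let $B\ge0$ have null $L^q$ norm at most $D$, where $q\ge1$, and let
$b_\alpha$ be its null $(1-\alpha)$ quantile. Suppose that
$0\le\Psi\le\min\{1,(\alpha'B)^{1/2}\}$. Then, under any distribution,
\[
 \bigl\{1-(D\alpha'\alpha^{-1/q})^{1/2}\bigr\}\Pr(B\le b_\alpha)
 \le1-\E\Psi.
\]
\end{lemma}

\begin{proof}
Markov's inequality under the null gives $b_\alpha\le D\alpha^{-1/q}$.
Thus $1-\Psi$ is at least the expression in braces on
$\{B\le b_\alpha\}$, and is nonnegative elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\bm d$, and let $\psi$ be the level-$\alpha'$ oracle test from
\eqref{eq:LR}. Put $\Psi=K\psi(\bm X^{(n)})$. The test $\psi$ is
coordinatewise nondecreasing, and the coordinates are independent. The
stochastic comparison in Proposition~\ref{prop:kernel} therefore gives
$\E_{\bm d}\Psi\ge\beta_N(\bm d;\alpha')$.

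Symmetrize the transition density separately in each block. The product of
the symmetrized densities has squared $L^2$ norm $B$. As in
Theorem~\ref{thm:perm}(a), it follows that $\Psi\le(\alpha'B)^{1/2}$.

Apply Theorem~\ref{thm:perm}(c) with $\gamma=\eps/4$, $\eta=c\eps^2$ and
$A=C/\eps$. Since the blocks are independent and $\eps\le1/2$, adjusting
the absolute constants gives
\[
 \|B\|_q\le\eps^{-Cg/\eps},\qquad 1-1/q\ge c\eps^4.
\]
Lemma~\ref{lem:power} now proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Taking $\alpha'=\alpha/\mathsf M$ gives $\Delta\le1/2$ and proves (a). For
(b), take $\alpha'=\alpha$ and $\eps=1/(N+1)$, so that $\Delta\to0$. For
(c), put $\Lambda=\log(1/\alpha)\ge1$. The stated choice has $1\le k\le N$
and $\eps\ge\Lambda^{-1/6}/2$. Therefore
\[
 \log\Delta^2\le Cg\Lambda^{1/6}\log(2\Lambda)-c\Lambda^{1/3}
 \longrightarrow-\infty,
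\]
uniformly in $N$.

For (d), the rank test rejects if $B>b_{\alpha/2}$ and fewer than $j$
references exceed $b_{\alpha/2}$. Theorem~\ref{thm:main}, with test level
$\alpha/2$ and oracle level $\alpha$, gives the first event probability at
least $\beta_N(\bm d;\alpha)-\sqrt2\Delta$. The reference count is binomial
with mean at most $j/2$. By Chernoff's bound, it reaches $j$ with
probability at most $e^{-j/6}$.
\end{proof}

\section{Proof of the equal-budget limitation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the classical method of mixing nearly orthogonal alternatives
\citep{spokoiny,ingster}. Put $n=N+k$, and write
\[
 u_a=\ell_{N,a}-1,\qquad u_a^+=\ell_{n,\tau a\sqrt{n/N}}-1.
\]
Norms and inner products are taken under the corresponding null laws. The
functions are nondecreasing with mean zero, so their inner products are
nonnegative. Equation~\eqref{eq:ell} also gives
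\begin{equation}\label{eq:poly}
 \sup_y|u_a(y)|\le C_N(1+a)^{2N},
\end{equation}
because $(N/2)_m/(1/2)_m\le C_N(1+m)^N$.

\emph{Step 1: reduce to a choice of amplitudes.}
Suppose that $a_1,\ldots,a_Q>0$ satisfy
\begin{equation}\label{eq:orth}
 \|u_{a_i}^+\|\le A\|u_{a_i}\|,\qquad
 \langle u_{a_i}^+,u_{a_j}^+\rangle
 \le Q^{-1}\|u_{a_i}^+\|\,\|u_{a_j}^+\|\quad(i\ne j).
\end{equation}
Fix $h>0$. A signal of type $i$ has
$p_i=\lfloor h\sqrt p/\|u_{a_i}\|\rfloor$ entries of absolute value
$a_i/\sqrt N$, and its other entries are zero. Consider the symmetric
statistic
\[
 \frac1{\sqrt p\,\|u_{a_i}\|}\sum_{j=1}^pu_{a_i}\bigl(X_j^{(N)}\bigr).
\]
Its summands are bounded, and an active coordinate has
$\E u_{a_i}=\|u_{a_i}\|^2$. As $p\to\infty$, the statistic converges in law
to $N(0,1)$ under the null and to $N(h,1)$ under type $i$. Consequently
$\liminf_p\beta_N(\bm d;\alpha')\ge\Phi\{h-\Phi^{-1}(1-\alpha')\}$ for all
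these signals.

Now choose the type, support and signs uniformly, and give the adaptive
test the signal $\tau\bm d$. Given type $i$, the likelihood ratio of its
$t$ statistics is the average $L_i$ of
$\prod_{j\in S}\{1+u_{a_i}^+(X_j^{(n)})\}$ over supports $S$. The overlap
$H$ of independent supports of sizes $p_i,p_j$ satisfies
\[
 \E\binom Hm=\binom{p_i}m\binom{p_j}m\Big/\binom pm
 \le\frac{(p_ip_j/p)^m}{m!}.
\]
Hence
\[
 \E_0L_iL_j=\E\bigl(1+\langle u_{a_i}^+,u_{a_j}^+\rangle\bigr)^H
 \le\exp\left\{\frac{h^2\langle u_{a_i}^+,u_{a_j}^+\rangle}
 {\|u_{a_i}\|\,\|u_{a_j}\|}\right\}.
\]
By \eqref{eq:orth}, the null variance of $Q^{-1}\sum_iL_i$ is at most
\[
 v_Q=Q^{-1}e^{A^2h^2}+e^{A^2h^2/Q}-1.
\]
Every scale-invariant level-$\alpha$ test therefore has average power at
most $\alpha+\sqrt{v_Q}$. It follows that
\[
 \mathcal R(N,k,\tau)\ge\Phi\{h-\Phi^{-1}(1-\alpha')\}-\alpha-\sqrt{v_Q}.
\]
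It remains to obtain \eqref{eq:orth} for each $Q$, with $A$ independent of
$Q$. Letting $Q\to\infty$ and then $h\to\infty$ will complete the proof.

\emph{Step 2: fixed $N$ and $k=0$.}
Here $u_a^+=u_{\tau a}$. As $a\to\infty$, the alternative law of
$X_j^{(N)}$ escapes to infinity, so $\|u_a\|\to\infty$ by Cauchy--Schwarz.
The $L^1$ norm of $u_a$ is at most two. Thus the unit vectors
$u_a/\|u_a\|$ tend to zero in $L^1$, and hence weakly in $L^2$.

Set $A=\tau^{2N+1}$. There are arbitrarily large $a$ with
$\|u_{\tau a}\|\le A\|u_a\|$. This is immediate for $\tau=1$. For
$\tau>1$, its failure would imply $\|u_{\tau^ma}\|\ge A^m\|u_a\|$ for some
$a>0$ and all $m$, contrary to \eqref{eq:poly}. Choose $a_1,\ldots,a_Q$
successively from this unbounded set. Weak convergence allows each choice
to satisfy \eqref{eq:orth}. This proves (a).

\emph{Step 3: $N\to\infty$ and $k/N\to0$.}
Under $\nu_N$, the variable $y^2/(1+y^2)$ has $m$th moment
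$(1/2)_m/(N/2)_m$. For independent Poisson variables $M,M'$ with means
$a^2/2,b^2/2$, equation~\eqref{eq:ell} gives
\[
 \langle\ell_{N,a},\ell_{N,b}\rangle
 =\E\left[\frac{(1/2)_{M+M'}}{(1/2)_M(1/2)_{M'}}\,
 \frac{(N/2)_M(N/2)_{M'}}{(N/2)_{M+M'}}\right].
\]
The first ratio is at most $4^{M+M'}$. The second is at most one and tends
to one. With $Z\sim N(0,1)$, the inner product therefore converges, locally
uniformly in $(a,b)$, to
\[
 e^{-(a^2+b^2)/2}\,\E\{\cosh(aZ)\cosh(bZ)\}=\cosh(ab).
\]
Since $\tau=1$ and $n/N\to1$, both $\langle u_a,u_b\rangle$ and
$\langle u_a^+,u_b^+\rangle$ converge to $\cosh(ab)-1$. For fixed $a>0$,
\[
 \frac{\cosh(ab)-1}{[\{\cosh(a^2)-1\}\{\cosh(b^2)-1\}]^{1/2}}
 \longrightarrow0\qquad(b\to\infty).
\]
For each $Q$, choose fixed amplitudes whose limiting correlations are below
$1/(2Q)$. Then \eqref{eq:orth} holds with $A=2$ for all sufficiently large
$N$ along the sequence. This proves (b).
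\end{proof}

\section{Proofs for the other invariant experiments}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
By sufficiency, we may work with standardized sample means. Put
$\bm X=\sqrt n\,\overline{\bm Z}$. For $0<t<1$, define
\[
 K\psi(\bm x)=\E\psi(\sqrt t\,\bm x+\sqrt{1-t}\,\bm\xi),\qquad
 \bm\xi\sim N_p(\bm0,\bm I_p).
\]
The output has law $N_p(\sqrt{tn}\,\bm d,\bm I_p)$. On Hermite polynomials
of degree $j$, the operator $K$ is multiplication by $t^{j/2}$.

The $G$-invariant part of the $j$th Hermite space has dimension $m_j$. Let
$h_{j1},\ldots,h_{jm_j}$ be an orthonormal basis, and use the upper-tail
test of
\[
 B=\sum_{j\ge0}t^j\sum_{i=1}^{m_j}h_{ji}(\bm X)^2.
\]
For an invariant level-$\alpha$ test $\psi$, Parseval's identity and
Cauchy--Schwarz give $K\psi\le(\alpha B)^{1/2}$ almost everywhere. Nelson's
hypercontractive inequality states that
$\|h\|_{2q}^2\le(2q-1)^j\|h\|_2^2$ on the $j$th Hermite space
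\citep[Chapter~5]{janson}. Hence $\|B\|_q\le\mathcal Z_G\{(2q-1)t\}$, and
Lemma~\ref{lem:power} gives
\begin{equation}\label{eq:gauss}
 (1-\Delta)\{1-\pi(\bm d)\}\le1-\E\psi(\sqrt{tn}\,\bm d+\bm\xi),\qquad
 \Delta^2=\alpha^{1-1/q}\mathcal Z_G\{(2q-1)t\}.
\end{equation}
Taking $t=N/n$ proves (a).

For (b), comparison with an integral gives
\[
 \log\mathcal Z_G(e^{-u})\le\log\mathcal P(e^{-u})
 \le\int_0^\infty-\log(1-e^{-ux})\,dx=\frac{\pi^2}{6u}.
\]
Put $\Lambda=\log(1/\alpha)$, $u=3.8/\sqrt\Lambda$, $t=e^{-u}$ and
$2q-1=e^{u/2}$. Then $1-1/q=\tanh(u/4)$, and
\[
 \log\Delta^2\le\frac{\pi^2}{3u}-\Lambda\tanh(u/4)
 =\left\{\frac{\pi^2}{11.4}-0.95+o(1)\right\}\sqrt\Lambda.
\]
For all sufficiently small $\alpha$, we therefore have
\[
 \Delta\le e^{-\sqrt\Lambda/30},\qquad
 \tau:=\sqrt{tn/N}\ge1+0.09/\sqrt\Lambda.
\]

Fix $\bm d$ with $\beta_N^G(\bm d;\alpha)\ge\beta_0>\alpha$, and put
$\bm\theta=\sqrt N\bm d\ne\bm0$. The oracle likelihood ratio is the Haar
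average of $\exp(\bm x^\top O\bm\theta-\|\bm\theta\|^2/2)$ over $O\in G$.
It is convex, analytic and nonconstant. The oracle is thus nonrandomized
and has a convex acceptance region $\mathcal A$. Since marginals of
log-concave functions are log-concave \citep{prekopa}, so is
$f(s)=\Pr(s\bm\theta+\bm\xi\in\mathcal A)$. It follows that
\[
 f(\tau)\le f(1)\left\{\frac{f(1)}{f(0)}\right\}^{\tau-1}
 \le f(1)\left(\frac{1-\beta_0}{1-\alpha}\right)^{0.09/\sqrt\Lambda}
 \le(1-\Delta)f(1),
\]
once $\alpha$ is below a threshold depending only on $\beta_0$. For this
oracle, the right-hand side of the inequality in \eqref{eq:gauss} is
$f(\tau)$. Hence $1-\pi(\bm d)\le f(1)=1-\beta_N^G(\bm d;\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
Averaging over the order of the draws does not change power. We may
therefore restrict attention to the space $\mathcal H$ of functions of $N$
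draws that are invariant under both reordering and relabelling. By the
Hoeffding decomposition under the uniform law, $\mathcal H$ has an
orthonormal basis $(e_i)$ of degenerate $U$-statistics with label-invariant
kernels, including the constant of order zero. A kernel of order $j$
depends only on the partition of $j$ formed by the multiplicities of its
arguments. Thus at most $\mathsf p(j)$ basis elements have order $j$.

Let $K$ average over all subsets of $N$ of the $n$ draws. It maps a
$U$-statistic on $N$ draws to the one with the same kernel on $n$ draws. For
an element of order $j$, the variance formula for degenerate
$U$-statistics gives
\[
 \E_0(Ke_i)^2=\binom Nj\Big/\binom nj\le(N/n)^j.
\]
Consequently $B=\sum_i(Ke_i)^2$ has null mean at most $\mathcal P(N/n)$.
Every level-$\alpha'$ test $\psi\in\mathcal H$ satisfies
$K\psi\le(\alpha'B)^{1/2}$, and $K\psi$ has the same expectation as $\psi$
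under every distribution. Apply Lemma~\ref{lem:power} with $q=1$ and
$\alpha'=\alpha/\{4\mathcal P(N/n)\}$.
\end{proof}

\end{document}
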